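# On Top-$k$ Selection from a Fixed Schedule of $m$-wise Partial Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borda counting finds the top $k$ of $n$ items from rankings of $m$-item subsets when all subsets, or a random sample of them, are compared. We determine how few subsets suffice when they must be fixed deterministically in advance. The size $m$ and the scoring vector are held constant, and each observation is the restriction of a full ranking drawn from an arbitrary distribution. Let $d$ be the degree of the scoring vector as a polynomial in the position. To handle every distribution with score separation at least $\Delta$, for $\Delta$ below a constant, $\Theta(\min\{n^2/\Delta^2,\,n^{d+1}\})$ subsets are necessary and sufficient. Random sampling needs only $O(n\log n/\Delta^2)$. The lower bound holds for every estimator and any number of repetitions, and weighted Borda counting attains it. When $n$ satisfies the divisibility conditions for a Steiner system, we find the minimax separation up to constants for every budget of subsets. A tolerance of $h<\min\{k,n-k\}/2$ wrong items divides the term $n^2/\Delta^2$ by $h+1$. Finally, the expected Borda counts respect the weights of every Plackett–Luce model exactly when the subsets form a weighted $(d+1)$-design.

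## I. Introduction

In many rank aggregation problems only a few items can be compared at a time, and the best $k$ of all $n$ items must be inferred from these partial rankings. Shah and Wainwright [2] showed that counting wins is order-optimal for pairwise data, without any parametric assumption. Chen, Zhou, Tian and Shen [1] extended the analysis to $m$-wise rankings and general scoring vectors. They also proved that, under the Plackett–Luce (PL) model, the expected Borda counts are ordered like the weights, whatever the scoring vector.

These results treat all $\binom nm$ subsets alike: each is observed with probability $p$ in each of $r$ rounds. The guarantee therefore needs either every subset or a random choice of subsets. Yet a motivating application in [1] is racing in heats, where the programme is often published beforehand and reused. A printed questionnaire is similar. One would like to certify a single short programme as adequate for every field of competitors.

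We determine how far the results of [1] can be improved in this direction. We assume that each observed ranking is the restriction of a random full ranking, as in the real-data experiment of [1]. Without such a link, the unscheduled subsets would be unrelated to the data. The distribution of the full ranking is arbitrary, and the worst case may depend on the schedule. The answer depends on the polynomial degree $d$ of the scoring vector. The tournament system has $d=1$, while the Dowdall system has $d=m-1$.

The closest earlier result is that of Halpern, Hossain and Tucker-Foltz [3], who build on Bentert and Skowron [4]. In our notation, they show that finding the exact winner takes $\Theta(n^{d+1})$ subset queries, even adaptively. Their bound assumes no margin, so it describes the limit $\Delta\to0$. Pananjady et al. [5] separated worst-case from randomized designs for estimating pairwise comparison probabilities. Caragiannis et al. [6] studied Borda counting on sparse designs with randomly assigned items. To our knowledge, the dependence on the separation for fixed $m$-wise schedules was not known.

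Our contributions, for fixed $m$ and a fixed scoring vector, are the following.

- We prove a lower bound for every deterministic non-adaptive schedule, every estimator and every $k$. It shows that fixing the schedule can cost a factor of order $n/\log n$.
- We match the bound by Borda counting. Equal weights suffice up to half the size of a complete design. Beyond that point the matching schedule is weighted and needs divisibility conditions on $n$.
- We determine the order of the number of subsets needed for approximate selection, and characterize the schedules on which the PL consistency lemma of [1] remains true.

Section II sets up the problem. Sections III and IV treat exact and approximate selection, and Section V treats the PL model. Sections VI and VII prove the upper and lower bounds. The remaining proofs are in the appendix.

## II. Notation and Preliminaries

Fix $m\ge2$ and a scoring vector $1=\beta_1\ge\dots\ge\beta_m\ge0$ with $\beta_m<1$. The letters $c,C$ denote positive constants that depend only on $m$ and $\vec\beta$ and may change between occurrences. The constants in $\asymp$ have the same dependence. Unless stated otherwise, $n$ is larger than such a constant and $1\le k<n$. We write $T+a$ for $T\cup\{a\}$.

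### A. Ranking collection on a schedule

A *population* $P$ is a probability distribution on the full rankings of $[n]$. A *schedule* is a list $\mathcal A_1,\dots,\mathcal A_H$ of $m$-subsets of $[n]$, called *heats*, with repetitions allowed.

In each of $r$ rounds and for each heat, a fresh ranking is drawn from $P$, and its restriction to the heat is observed with probability $p\in(0,1]$. All draws are independent. The schedule that lists every $m$-subset once gives the observation scheme of [1].

Two populations *agree on the schedule* if their restrictions to each heat have the same law. They then generate identically distributed data for every $r$ and $p$.

### B. The weighted Borda counting algorithm

Give heat $e$ a weight $\lambda_e\ge0$, normalized so that $\sum_e\lambda_e=n/m$. Let $X^{(\ell)}_{a,e}=\beta_j$ if item $a$ is observed in position $j$ of heat $e$ in round $\ell$, and let it be $0$ if that ranking is not observed. The algorithm returns the set $\tilde{\mathcal S}_k$ of the $k$ items with the largest values of
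$$W_a=\frac1{rp}\sum_{\ell\in[r]}\ \sum_{e:\,a\in\mathcal A_e}\lambda_eX^{(\ell)}_{a,e}.$$
Equal weights give ordinary Borda counting.

Put $\mu_a=\mathbb EW_a$ and $\lambda(Q)=\sum_{e:\,Q\subseteq\mathcal A_e}\lambda_e$, and abbreviate $\lambda(\{a\})$ to $\lambda(a)$. Double counting gives
$$\sum_{i\notin Q}\lambda(Q+i)=(m-|Q|)\,\lambda(Q).\tag{1}$$

### C. The associated scores and the degree

As in [1], the associated score $\tau_a\in[0,1]$ is the expected score of $a$ in a uniformly random $m$-subset containing $a$. It does not depend on the schedule. The target $\mathcal S_k^*$ is the set of the $k$ items with the largest associated scores, and $\Delta_k=\tau_{(k)}-\tau_{(k+1)}$.

There are unique coefficients $\kappa_j$ such that
$$\beta_{i+1}=\sum_{j=0}^{m-1}\kappa_j\binom ij,\qquad 0\le i\le m-1.$$
The *degree* $d$ is the largest $j$ with $\kappa_j\ne0$, so $1\le d\le m-1$. Define
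$$t=d+1,\qquad H_0=\binom nt\Big/\binom mt,\qquad \theta_j=\binom{m-1}j\Big/\binom{n-1}j.$$

Let $T\succ a$ be the event that every item of $T$ is ranked above $a$. The score of $a$ in a heat $\mathcal A$ is $\sum_{T\subseteq\mathcal A\setminus\{a\}}\kappa_{|T|}\mathbb 1(T\succ a)$. Summing over $T\subseteq[n]\setminus\{a\}$ with $|T|\le d$, we obtain
$$\tau_a=\sum_T\kappa_{|T|}\,\theta_{|T|}\,P(T\succ a),\qquad \mu_a=\sum_T\kappa_{|T|}\,\lambda(T+a)\,P(T\succ a).\tag{2}$$

A *weighted $t$-design* is a weighted schedule in which $\lambda(Q)$ is the same for all $t$-sets $Q$.

**Lemma 1.** *Let $n\ge m$. A weighted $t$-design has $\lambda(Q)=\theta_{|Q|-1}$ for $1\le|Q|\le t$, and hence $\mu=\tau$ for every population. It has at least $H_0$ heats, and one with at most $\binom nt$ heats exists.*

*Proof.* By (1), $\lambda$ is constant on the sets of each size up to $t$. The values follow from $\lambda(\emptyset)=n/m$ and $(n-j)\theta_j=(m-j)\theta_{j-1}$. Every $t$-set must lie in a heat, which requires $H_0$ heats. The complete schedule is a design, so Carathéodory's theorem for cones in dimension $\binom nt$ gives the last claim. ∎

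Call $n$ *admissible* if $\binom{m-i}{t-i}$ divides $\binom{n-i}{t-i}$ for $0\le i<t$. Every $n\equiv m\pmod{m!}$ is admissible, because $(n-i)\cdots(n-t+1)$ is then congruent modulo $m!$ to $(m-i)\cdots(m-t+1)$, which divides $m!$. When $d=m-1$, every $n$ is admissible.

**Example 1.** Linear scores have $d=1$. The Dowdall scores $\beta_i=1/i$ have $\kappa_j=(-1)^j/(j+1)$, so $d=m-1$. For $n=16$ and $m=4$, the 20 lines of the affine plane of order four give $\mu=\tau$ under linear scores. A design for the Dowdall scores needs all 1820 heats.

## III. Top-$k$ Selection

### A. Main Result

For a budget of $H\ge1$ heats, define
$$\sigma=\left\lceil\frac{\max\{H_0-H,\,0\}}n\right\rceil,\qquad \Psi(H)=\frac{(\sigma/n^d)^{\frac{d+1}{2d}}}{\sqrt{1+H/n^2}}.$$
The function $\Psi$ is non-increasing, is at most $1$, and vanishes for $H\ge H_0$. Moreover,
$$\Psi(H)\asymp\begin{cases}\min\{1,\ n/\sqrt H\},& H\le H_0/2,\\[2pt] \sigma^{\frac{d+1}{2d}}/n^d,& H_0/2\le H<H_0.\end{cases}\tag{3}$$
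Consider the class
$$\mathscr F_k(\alpha)=\left\{P:\ \Delta_k\ge\alpha\min\left\{1,\ \Psi(H)+\sqrt{\frac{n\log n}{rpH}}\right\}\right\}.$$

**Theorem 1.** *Suppose that $H\le H_0/2$ or that $n$ is admissible. There is a weighted schedule with at most $H$ heats such that, for all $k,r,p$, all $\alpha\ge C$ and all $P\in\mathscr F_k(\alpha)$,*
$$\mathbb P_P[\tilde{\mathcal S}_k\ne\mathcal S^*_k]\le n^{-c\alpha^2}.$$
*If $H\le H_0/2$, the weights can be taken equal.*

The converse requires no divisibility condition.

**Theorem 2.** *Fix any schedule with at most $H$ heats.*

*(a) If $H<H_0$, there are two populations that agree on the schedule, have different top-$k$ sets, and both satisfy $\Delta_k\ge c\,\Psi(H)$.*

*(b) For all $r,p$ and $0<\alpha\le c$, every estimator $\hat{\mathcal S}_k$ satisfies*
$$\sup_{P\in\mathscr F_k(\alpha)}\mathbb P_P[\hat{\mathcal S}_k\ne\mathcal S_k^*]\ge\frac12.$$

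Populations induce a subclass of the model of [1], so Theorem 2 holds in that model too.

Let $H^*(\Delta)$ be the least size of a schedule on which some estimator has worst-case error over $\{P:\Delta_k\ge\Delta\}$ tending to zero as $r\to\infty$.

**Corollary 1.** *For $0<\Delta\le c$,*
$$H^*(\Delta)\asymp\min\left\{\frac{n^2}{\Delta^2},\ n^{d+1}\right\}.$$
*If $n$ is admissible, then $H^*(\Delta)=H_0$ for $0<\Delta\le cn^{-d}$, and*
$$H_0-H^*(\Delta)\asymp n\,(n^d\Delta)^{\frac{2d}{d+1}}\qquad\text{for}\quad Cn^{-d}\le\Delta\le cn^{-(d-1)/2}.$$

*Proof.* A budget $H$ is insufficient if $\Delta\le c\Psi(H)$, by Theorem 2(a). It is sufficient if Theorem 1 applies and $\Delta>C\Psi(H)$, since $\alpha$ can then be chosen as in Proposition 3 below to grow with $r$. The budget $\binom nt$ is always sufficient, by Lemma 1. Inverting (3) gives the claims. ∎

### B. Analysis of the Bounds

1) *The cost of fixing the schedule.* Random sampling as in [1] succeeds with $O(n\log n/\Delta^2)$ observed subsets in expectation. For $\Delta$ of order at least $n^{-(d-1)/2}$, a fixed schedule needs order $n/\log n$ times as many. This can still be far fewer than the $\binom nm$ subsets used when $p=1$.

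2) *Repetition does not replace variety.* For $n^2\le H\le H_0/2$, the term $\Psi(H)$ dominates once $rp\ge(\log n)/n$. Further rounds improve the minimax separation by at most a constant factor.

3) *The scoring system matters.* Linear scores never require more than $O(n^2)$ heats. Dowdall scores require order $n^2/\Delta^2$ heats until $\Delta$ falls to order $n^{-(m-2)/2}$. For $\Delta=o(n^{-(m-2)/2})$ they require all but a vanishing fraction of the $\binom nm$ subsets.

4) *Limited randomization.* Suppose the schedule is drawn from a list of $R$ schedules of size $H$. Theorem 2(a), applied to their union, rules out separations below $c\Psi(RH)$.

### C. Proof Outline of Theorem 1

Let $\|v\|_{(q)}$ be the average of the $q$ largest values $|v_a|$. This is a norm, and $\|v\|_{(1)}=\|v\|_\infty$. Call a weighted schedule with at most $H$ heats *$(q,\varepsilon)$-accurate* if
$$\max_e\lambda_e\le\frac{2n}H,\qquad \|(\lambda(a))_a\|_{(q)}\le C_0,\qquad \sup_P\|\mu(P)-\tau(P)\|_{(q)}\le\varepsilon,$$
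where $C_0$ is a sufficiently large constant. Two constructions cover the two ranges in (3).

**Proposition 1.** *Let $n\ge m$ be arbitrary, let $1\le q\le n$, and suppose that $\Lambda=\sqrt{qH}/n\ge1/(2m)$. There is a $(q,C/\Lambda)$-accurate schedule of $H$ equally weighted heats.*

**Proposition 2.** *There is a constant $c_1>0$ such that, if $n$ is admissible and $1\le\sigma\le c_1n^d$, a $(1,C\Psi(H))$-accurate schedule exists.*

The third proposition converts accuracy into an error bound. Following [2], let $\Delta_{k,h}=\tau_{(k-h)}-\tau_{(k+h+1)}$, and let $D_{\rm H}$ be the size of the symmetric difference of two sets. Ties are broken by a fixed rule.

**Proposition 3.** *Let $0\le h<\min\{k,n-k\}$, $h'=\lfloor h/2\rfloor$ and $q=h+1-h'$. Suppose that the schedule is $(q,\varepsilon)$-accurate and that*
$$\Delta_{k,h'}\ge2\varepsilon+\alpha\sqrt{\frac{n\log n}{rpH}}$$
*with $\alpha\ge C$. Then $\mathbb P_P[D_{\rm H}(\tilde{\mathcal S}_k,\mathcal S_k^*)>2h]\le n^{-c\alpha^2}$.*

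All three are proved in Section VI.

*Proof of Theorem 1.* We may assume that $\mathscr F_k(\alpha)$ is nonempty. Since $\Delta_k\le1<\alpha$, the minimum in its definition is then the second term. By Proposition 3 with $h=0$, it suffices to find a $(1,C\Psi(H))$-accurate schedule.

If $H\le H_0/2$ or $\sigma>c_1n^d$, then $\Psi(H)\ge c\min\{1,n/\sqrt H\}$. For $\alpha\ge C$, nonemptiness forces $H\ge n^2$, and Proposition 1 applies. In the remaining cases with $H<H_0$, Proposition 2 applies.

If $H\ge H_0$, Lemma 2 in Section VI gives a Steiner system, that is, $H_0$ heats containing each $t$-set exactly once. Take $\lfloor H/H_0\rfloor$ equally weighted copies of it and apply Lemma 1. ∎

## IV. Approximate Top-$k$ Selection

### A. Main Results

Under random sampling, a tolerance $h\le n^{1-\nu}$ with fixed $\nu>0$ leaves the order of the required separation unchanged in the regimes treated in [1], [2]. On a fixed schedule, tolerance can give a polynomial saving.

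**Theorem 3.** *Let $0\le h<\min\{k,n-k\}$ and $H\ge1$. There is a schedule of $H$ equally weighted heats such that $\mathbb P_P[D_{\rm H}(\tilde{\mathcal S}_k,\mathcal S_k^*)>2h]\le n^{-c\alpha^2}$ whenever $\alpha\ge C$ and*
$$\Delta_{k,\lfloor h/2\rfloor}\ge\alpha\left(\frac n{\sqrt{(h+1)H}}+\sqrt{\frac{n\log n}{rpH}}\right).$$

**Theorem 4.** *There is a constant $c_0>0$ with the following property. Let $2h+1\le\min\{k,n-k\}$, and fix a schedule with at most $H\le c_0n^{d+1}$ heats. There are two populations that agree on the schedule, have top-$k$ sets at distance $4h+2$, and both satisfy*
$$\Delta_k\ge c\min\left\{1,\ \frac n{\sqrt{(h+1)H}}\right\}.$$
*For any $r$ and $p$, every estimator has $D_{\rm H}(\hat{\mathcal S}_k,\mathcal S^*_k)>2h$ with probability at least $1/2$ under one of them.*

Together with Lemma 1, these theorems show that for $2h+1\le\min\{k,n-k\}$ and $0<\Delta\le c$, the number of heats needed for tolerance $2h$ over $\{P:\Delta_k\ge\Delta\}$ has order
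$$\min\left\{\frac{n^2}{(h+1)\Delta^2},\ n^{d+1}\right\}.$$
The same holds over $\{P:\Delta_{k,\lfloor h/2\rfloor}\ge\Delta\}$. We do not claim the upper bound for the larger class defined by $\Delta_{k,h}$, which is the one used in [2].

### B. Proofs of Theorems 3 and 4

For Theorem 3, let $q=h+1-\lfloor h/2\rfloor\ge(h+1)/2$. If $\sqrt{qH}<n$, no population meets the hypothesis. Otherwise, combine Propositions 1 and 3.

For Theorem 4, apply Propositions 4 and 5(a) of Section VII with $u=2h+1$. No set lies within distance $2h$ of both top-$k$ sets, and the data have the same law under both populations. The two success probabilities therefore sum to at most one. ∎

## V. Results under the PL Model

The PL model with weights $w_i>0$ is the population obtained by sorting independent exponential variables with rates $w_i$ in increasing order. Lemma 1 of [1] states that $w_a\ge w_b$ implies $\tau_a\ge\tau_b$. The next theorem gives the exact extent of this property.

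**Theorem 5.** *Fix a weighted schedule.*

*(a) For every $n\ge m$, the implication $w_a\ge w_b\Rightarrow\mu_a\ge\mu_b$ holds in all PL models if and only if the schedule is a weighted $(d+1)$-design.*

*(b) If the schedule has at most $H<H_0$ heats, there is a PL model with weights in $[1,4]$ and $\Delta_1\ge c\Psi(H)$ under which Borda counting selects the wrong winner with probability tending to one as $r\to\infty$.*

The proof is in the appendix. Since $P(a\succ b)=w_a/(w_a+w_b)$, a connected schedule of $\lceil(n-1)/(m-1)\rceil$ heats already identifies all ratios of PL weights. For $k=1$, Borda counting gains nothing in order from this structure: PL models of bounded range are as hard for it as arbitrary populations.

## VI. Proof Details of Theorem 1

Let $\Sigma_q$ be the set of vectors in $\{-1,0,1\}^n$ with exactly $q$ nonzero entries. Then $\|v\|_{(q)}=q^{-1}\max_{s\in\Sigma_q}\sum_as_av_a$.

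*Proof of Proposition 1.* Draw the $H$ heats independently and uniformly, each with weight $n/(mH)$. A union bound over all rankings would lose a logarithm, so we use chaining.

For a function $\phi$ on $m$-sets, put $Z(\phi)=\sum_e(\phi(\mathcal A_e)-\mathbb E\phi)$. If a finite class $\Phi$ satisfies $|\phi|\le m$ and $\mathbb E\phi^2\le v$, Bernstein's maximal inequality [7, Lemma 19.33] gives
$$\mathbb E\max_{\phi\in\Phi}|Z(\phi)|\le C\left(\sqrt{Hv\log(2|\Phi|)}+\log(2|\Phi|)\right).\tag{4}$$

Fix a ranking $\pi$ and $s\in\Sigma_q$. At level $j\ge0$, give the item in position $i$ of $\pi$ the label $y_j=\lfloor2^j(i-1)/n\rfloor$. Each item shares its label with at most $n2^{-j}$ others, and $y_j=\lfloor y_{j+1}/2\rfloor$. Define
$$\phi_j(\mathcal A)=\sum_{a\in\mathcal A}s_a\,\beta_{1+|\{b\in\mathcal A:\ y_j(b)<y_j(a)\}|}.$$
Define $\phi_\infty$ in the same way, with positions in $\pi$ in place of labels. Let $\psi_j(\mathcal A)$ count the items $a\in\mathcal A$ with $s_a\ne0$ that share their level-$j$ label with another item of $\mathcal A$.

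An item whose label is unique in $\mathcal A$ already receives its final score. Also, a given pair lies in a random heat with probability at most $m^2/n^2$. Hence
$$|\phi_{j+1}-\phi_j|\le\psi_j,\qquad|\phi_\infty-\phi_j|\le\psi_j\le m,\qquad\mathbb E\psi_j\le m^22^{-j}q/n.$$

As $\pi$ and $s$ vary, each of $\phi_{j+1}-\phi_j$ and $\psi_j$ ranges over at most $3^n2^{(j+1)n}$ functions. By (4), both $\mathbb E\max|Z(\phi_{j+1}-\phi_j)|$ and $\mathbb E\max|Z(\psi_j)|$ are at most
$$Cn\left(\Lambda\sqrt{(j+1)2^{-j}}+j+1\right).$$
Likewise, $\phi_0(\mathcal A)=\sum_{a\in\mathcal A}s_a$ has $\mathbb E\phi_0^2\le m^2q/n$, so $\mathbb E\max|Z(\phi_0)|\le Cn(\Lambda+1)$.

Stop at level $J=\lceil\log_2(1+\Lambda)\rceil$. The remainder satisfies
$$|Z(\phi_\infty-\phi_J)|\le|Z(\psi_J)|+2H\,\mathbb E\psi_J\le|Z(\psi_J)|+2m^2n\Lambda.$$
Summing over the levels gives
$$\mathbb E\left[\max|Z(\phi_\infty)|+\max|Z(\phi_0)|\right]\le Cn\left(\Lambda+(J+1)^2\right)\le Cn\Lambda.$$

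Choose a schedule that meets this bound. When $P$ is the point mass at $\pi$,
$$\sum_as_a(\mu_a-\tau_a)=\frac n{mH}Z(\phi_\infty),\qquad\sum_as_a(\lambda(a)-1)=\frac n{mH}Z(\phi_0).$$
After division by $q$, both sums are at most $Cn^2\Lambda/(qH)=C/\Lambda$. Convexity extends the first bound to all populations. ∎

The second construction uses the existence theorem for designs, due to Keevash [8], in the following form.

**Lemma 2** (Glock, Kühn, Lo and Osthus [9, Theorem 1.1]). *For $m>t\ge2$ there is $\epsilon_0>0$ such that the following holds for large $n$. Let $G$ be a family of $t$-subsets of $[n]$. Suppose that every $(t-1)$-set lies in at least $(1-\epsilon_0)n$ members. Suppose also that, for each $0\le i<t$, the number of members containing any given $i$-set is divisible by $\binom{m-i}{t-i}$. Then there is a collection of $m$-sets whose $t$-subsets partition $G$.*

For $t=m$ the conclusion is trivial.

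*Proof of Proposition 2.* We confine the missing comparisons to small groups of items. Let $n'$ be the least integer with $n'\equiv m\pmod{m!}$ and $n'\ge6m^2\sigma^{1/d}$. Choose $\lfloor n/n'\rfloor$ disjoint groups of $n'$ items.

Let $G$ consist of the $t$-sets not contained in a group. It satisfies the divisibility conditions because $n$ and $n'$ are admissible. Each $(t-1)$-set lies in at least $n-n'-t$ members, so Lemma 2 applies if $c_1$ is small. Use the resulting $m$-sets as heats of weight $\theta_d=n/(mH_0)$.

Put
$$H_0'=\binom{n'}t\Big/\binom mt\ge\left(\frac{n'}m\right)^t,\qquad H'=\left\lceil\frac{H_0'}2\right\rceil,\qquad\varrho=\binom{n'-1}d\Big/\binom{n-1}d\le\left(\frac{n'}n\right)^d.$$
Since $\sqrt{H'}/n'\ge1/(2m)$, Proposition 1 with $q=1$ gives $H'$ heats inside each group. Add them, with their weights multiplied by $\varrho$. All weights are at most $2\theta_d\le2n/H$. The total number of heats is
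$$H_0-\left\lfloor\frac n{n'}\right\rfloor\left\lfloor\frac{H_0'}2\right\rfloor\le H_0-\frac{n\,(n')^d}{6m^t}\le H_0-n\sigma\le H.$$

Suppose that the heats inside each group were replaced by all $m$-subsets of that group, with equal weights and the same total weight. Every $t$-set would then have weight $\theta_d$. The result would be a correctly normalized weighted $t$-design, with $\mu=\tau$ and $\lambda(a)=1$.

In the actual schedule, $\mu_a-\tau_a$ and $\lambda(a)-1$ therefore vanish outside the groups. Inside a group, they equal $\varrho$ times the corresponding errors of the group's own schedule under the restricted population. Both are thus bounded in absolute value by
$$\frac{C\varrho\,n'}{\sqrt{H'}}\le\frac{C(n')^{t/2}}{n^d}\le\frac{C\sigma^{t/(2d)}}{n^d}\le C\Psi(H),$$
where the last step uses $1+H/n^2\le2n^{d-1}$. ∎

*Proof of Proposition 3.* Put $N=rpH/n$ and $x=\frac\alpha2\sqrt{(\log n)/N}$. The hypothesis implies $x\le1$.

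If $D_{\rm H}>2h$, at least $h+1$ correct items are omitted and at least $h+1$ incorrect items are selected. At least $q$ of the former have true rank at most $k-h'$, and at least $q$ of the latter have true rank greater than $k+h'$. Averaging over these two sets of $q$ items gives $\Delta_{k,h'}\le2\|W-\tau\|_{(q)}$. Hence $\|W-\mu\|_{(q)}\ge x$.

For fixed $s\in\Sigma_q$, the sum $\sum_as_aW_a$ consists of the independent terms
$$Y_{\ell,e}=\frac{\lambda_e}{rp}\sum_{a\in\mathcal A_e}s_aX^{(\ell)}_{a,e}.$$
They satisfy $|Y_{\ell,e}|\le2m/N$ and $\sum_{\ell,e}\mathbb E|Y_{\ell,e}|\le\sum_a|s_a|\lambda(a)\le C_0q$. Their total variance is therefore at most $Cq/N$. By Bernstein's inequality,
$$\mathbb P\Big[\sum_as_a(W_a-\mu_a)\ge qx\Big]\le e^{-cqNx^2}.$$
Since $|\Sigma_q|\le n^{2q}$, a union bound proves the claim for $\alpha\ge C$. ∎

## VII. Proof of Theorem 2

Discrepancy bounds of the type in [10] show that a sparse set system misrepresents some subset of the items. This suggests a bias in counting, but a bound for all estimators needs populations whose laws agree exactly on every heat. The parity construction of [3] hides a score difference inside one unobserved set. We use duality to hide differences in many such sets at once.

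Write $x_Q=\prod_{i\in Q}x_i$. For a polynomial $f=\sum_Q\hat f(Q)x_Q$ on $\{\pm1\}^n$, let $\|f\|=\max_x|f(x)|$. For a family $\mathcal G$ of $t$-sets, define
$$L(\mathcal G)=\max\Big\{\Big|\sum_{Q\in\mathcal G}\hat f(Q)\Big|:\ \deg f\le m,\ \|f\|\le1\Big\},$$
and let $\deg_{\mathcal G}(i)$ be the number of members containing $i$.

A nonempty family $\mathcal G$ is *$U$-hidden* if each member contains exactly one item of $U$ and no member is contained in a heat. Its *strength* is
$$\delta(\mathcal G)=\frac{\min_{a\in U}\deg_{\mathcal G}(a)}{n^dL(\mathcal G)}.$$

We need two lemmas, both proved in the appendix. Let $R_S$ be the population that places $S$ above its complement and orders each part uniformly. Put $\gamma=(1-\beta_m)/m^2$.

**Lemma 3.** *For $0<|S|<n$, the vector $\tau(R_S)$ equals $\gamma_{|S|}\mathbb 1_S$ plus a constant vector, where $\gamma_{|S|}\ge\gamma$. For every $z\in[0,1]^n$, some population has score vector $\gamma z$ plus a constant vector.*

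**Lemma 4.** *Let $\mathcal G$ be a family of $t$-sets.*

*(i) If $U,V$ are disjoint and $\mathcal G$ consists of all sets with one item in $U$ and $d$ items in $V$, then $L(\mathcal G)\le C$.*

*(ii) If every member meets $V$ and $\deg_{\mathcal G}(i)\le D$ for all $i\in V$, then $L(\mathcal G)\le C\sqrt D$.*

*(iii) If all members contain a common item, then $L(\mathcal G)\le C|\mathcal G|^{\frac{d-1}{2d}}$.*

**Proposition 4.** *Let $|U|\le\min\{k,n-k\}$, and let $\mathcal G$ be $U$-hidden with $\delta(\mathcal G)>0$. There are two populations that agree on the schedule, have top-$k$ sets at distance $2|U|$, and both satisfy $\Delta_k\ge c\,\delta(\mathcal G)$.*

*Proof.* Let $L=L(\mathcal G)$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $\{\pm1\}^n$ with $\sum_x|\nu(x)|=L$ and
$$\int x_Q\,d\nu=\mathbb 1(Q\in\mathcal G)\qquad\text{for all }|Q|\le m.\tag{5}$$
Taking $Q=\emptyset$ shows that $\nu=\frac L2(\nu_+-\nu_-)$ for probability measures $\nu_\pm$.

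Define the population $P_\pm$ as follows. Draw $x\sim\nu_\pm$. Give each $i\notin U$ the level $x_i\in\{-1,1\}$, and each $a\in U$ the level $1-x_a\in\{0,2\}$. Rank the items by decreasing level, breaking ties uniformly.

Given $x$, the law of the order within a set of items depends only on their signs. No subset of a heat belongs to $\mathcal G$. By (5), $P_+$ and $P_-$ therefore agree on the schedule.

We next compute $v=\tau(P_+)-\tau(P_-)$. For $|Q|\le t$ and $i\in Q$, let $g_{Q,i}(x)$ be the conditional probability that $i$ is last in $Q$. By (5), $\int g_{Q,i}\,d\nu$ is zero unless $Q\in\mathcal G$, in which case it equals $\hat g_{Q,i}(Q)$.

Let $Q\in\mathcal G$, and let $a$ be its item in $U$. Then $a$ is last exactly when all signs in $Q$ are positive, so
$$g_{Q,a}(x)=\prod_{i\in Q}\frac{1+x_i}2,\qquad\hat g_{Q,a}(Q)=2^{-t}.$$
The other $d$ items of $Q$ play symmetric roles, and $\sum_{i\in Q}g_{Q,i}=1$. Each of them therefore has $\hat g_{Q,i}(Q)=-2^{-t}/d$. By (2),
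$$v_i=\frac{\kappa_d\,\theta_d\deg_{\mathcal G}(i)}{2^dL}\times\begin{cases}1,&i\in U,\\-1/d,&i\notin U.\end{cases}$$
Interchange $P_+$ and $P_-$ if $\kappa_d<0$. Since $\theta_d\ge n^{-d}$, we have $v\ge c\,\delta(\mathcal G)$ on $U$ and $v\le0$ elsewhere. Also $\|v\|_\infty\le1$.

It remains to move $U$ to the boundary of the top $k$. Choose $U'$ and $K$, disjoint from each other and from $U$, with $|U'|=|U|$ and $|K|=k-|U|$. Let $y$ equal $2$ on $K$, $0$ on $U\cup U'$, and $-2$ elsewhere. Put
$$\bar\tau=\frac{\tau(P_+)+\tau(P_-)}2,\qquad z=\frac{y-\bar\tau+3}5\in[0,1]^n.$$
Let $R$ be the population that Lemma 3 gives for $z$, and let $\epsilon=\gamma/(5+\gamma)$. The mixtures $\epsilon P_\pm+(1-\epsilon)R$ agree on the schedule. Up to a constant vector, their scores are $\epsilon(y\pm v/2)$. Their top-$k$ sets are thus $K\cup U$ and $K\cup U'$, and both separations are at least $\frac\epsilon2\min_{a\in U}v_a$. ∎

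**Proposition 5.** *Fix a schedule with at most $H$ heats.*

*(a) If $H\le c_0n^t$ and $1\le u\le n/2$, there is a $U$-hidden family with $|U|=u$ and strength at least $c(1+uH/n^2)^{-1/2}$.*

*(b) If $H<H_0$, there is a $U$-hidden family with $|U|=1$ and strength at least $c\Psi(H)$.*

*Proof.* (a) At least $n/2$ items lie in at most $2mH/n$ heats each. Choose $U$ among them. Let $\mathcal C$ be the family of $t$-sets that lie in a heat and contain exactly one item of $U$. Each $a\in U$ lies in at most $B=2^{m+1}mH/n$ members, so $|\mathcal C|\le uB$.

Put $D=4duB/n$. At most $n/4$ items outside $U$ have $\deg_{\mathcal C}(i)>D$. The other items outside $U$ form a set $V$ with $|V|\ge n/4$.

Let $\mathcal K$ consist of all sets with one item in $U$ and $d$ items in $V$, and put $\mathcal G=\mathcal K\setminus\mathcal C$. If $c_0$ is small, every $a\in U$ has
$$\deg_{\mathcal G}(a)\ge\binom{|V|}d-B\ge cn^d.$$
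The family $\mathcal G$ is $U$-hidden. By Lemma 4(i) and (ii),
$$L(\mathcal G)\le L(\mathcal K)+L(\mathcal K\cap\mathcal C)\le C(1+\sqrt D)\le C\sqrt{1+uH/n^2}.$$

(b) For $H\le c_0n^t$, use (a) and $\Psi(H)\le(1+H/n^2)^{-1/2}$. Now let $H>c_0n^t$. At least $\binom mt(H_0-H)$ of the $t$-sets lie in no heat, so some item $a$ belongs to at least $\sigma$ of them. Let $\mathcal G$ consist of exactly $\sigma$ such sets, and let $U=\{a\}$. Lemma 4(iii) gives
$$\delta(\mathcal G)\ge c\,\sigma^{\frac{d+1}{2d}}/n^d\ge c\Psi(H),$$
where the last step uses $1+H/n^2\ge c_0n^{d-1}$. ∎

*Proof of Theorem 2.* Propositions 4 and 5(b) give part (a). Every estimator errs with probability at least $1/2$ under one of these two populations.

For part (b), it remains to obtain the same error bound at separation $c\min\{1,\sqrt{n\log n/(rpH)}\}$. We adapt the Fano argument of [1], [2]. Let
$$\delta^2=\min\left\{\frac14,\ \frac{n\log n}{16\,mrpH}\right\}.$$
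For $S\subseteq[n]$, define a population $P_S$ in two steps. Form a random set $B$ by including items independently, with probability $(1+\delta)/2$ on $S$ and $1/2$ elsewhere. Then draw a ranking from $R_B$. For $a\in S$ and $b\notin S$, conditioning on $B\setminus\{a,b\}$ and applying Lemma 3 gives $\tau_a-\tau_b\ge\gamma\delta/2$.

Choose a set $I$ of $\lfloor n/2\rfloor$ items, each lying in at most $2mH/n$ heats. If $k\le n/2$, let $K$ be a $(k-1)$-set disjoint from $I$. Otherwise let $K$ be a $(k+1)$-set containing $I$. The sets $S_a=K\triangle\{a\}$, for $a\in I$, are distinct $k$-sets.

The observation in a heat $\mathcal A$ depends on $B$ only through $B\cap\mathcal A$. Under $P_{S_a}$ and $P_K$, the laws of $B$ differ only in coordinate $a$, with Kullback–Leibler divergence at most $2\delta^2$. By data processing, the divergence between the laws of the whole data set is at most $2\delta^2rp\cdot2mH/n\le\frac14\log n$. Fano's inequality, with the law under $P_K$ as reference, bounds the average error from below by
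$$1-\frac{\frac14\log n+\log2}{\log\lfloor n/2\rfloor}\ge\frac12.\qquad∎$$

## VIII. Conclusion

For fixed $m$ and a fixed scoring vector of degree $d$, a deterministic schedule needs order $\min\{n^2/\Delta^2,n^{d+1}\}$ heats to find the top $k$ items in every population with small separation $\Delta$. Weighted Borda counting achieves this order. The near-linear number of comparisons in [1] thus depends on the subsets being random, and no change of estimator removes that dependence. We have not determined the behavior when $m$ grows with $n$, the effect of choosing heats adaptively, or the minimax separation near $H_0$ for non-admissible $n$.

## Appendix

*Proof of Lemma 3.* Symmetry gives the form of $\tau(R_S)$. Let $s=|S|$, and let $\bar\beta$ be the average entry of $\vec\beta$, which is also the average associated score. Let $J=|\mathcal A\cap S|$ for a uniformly random $m$-set $\mathcal A$. Then
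$$\frac{s(n-s)}n\gamma_s=\sum_{a\in S}(\tau_a-\bar\beta)=\frac nm\,\mathbb E\sum_{i\le J}(\beta_i-\bar\beta)=\frac n{m^2}\,\mathbb E\sum_{i\le J<j}(\beta_i-\beta_j).$$
The last sum is nonnegative, and it is at least $1-\beta_m$ when $0<J<m$. That event has probability at least $s(n-s)/n^2$, as one sees from the first two items drawn into $\mathcal A$. Hence $\gamma_s\ge\gamma$.

Mixing $R_S$ with the uniform population gives the score vector $\gamma\mathbb 1_S$ plus a constant. Every $z\in[0,1]^n$ is a convex combination of indicator vectors, which proves the second claim. ∎

The remaining proofs use four known facts about multilinear polynomials $f$ of degree at most $m$. Here $\partial_i$ is the partial derivative in $x_i$, and expectations are over the uniform measure on the cube.

- **(P1)** Each homogeneous part of $f$ has norm at most $C\|f\|$.
- **(P2)** $\sum_i|\partial_if(x)|\le2m^2\|f\|$ for every $x\in\{\pm1\}^n$.
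- **(P3)** $(\mathbb Ef^2)^{1/2}\le e^m\,\mathbb E|f|$.
- **(P4)** If $\deg f\le d$, then $\big(\sum_T|\hat f(T)|^{\frac{2d}{d+1}}\big)^{\frac{d+1}{2d}}\le B_d\|f\|$, where $B_d$ depends only on $d$.

By multilinearity, $|f|\le\|f\|$ on $[-1,1]^n$. Fact (P1) follows because the coefficients of the univariate polynomial $z\mapsto f(zx)$ are at most $C$ times its maximum on $[-1,1]$.

For (P2) we recall an argument from [11]. Multiply by $z$ those coordinates of $x$ for which $x_i\partial_if(x)>0$. Markov's inequality for polynomials bounds the derivative at $z=1$ by $m^2\|f\|$. Repeat for the coordinates with $x_i\partial_if(x)<0$, and add the two bounds.

Fact (P3) follows from hypercontractivity [12, Theorem 9.22]. Fact (P4) is the Bohnenblust–Hille inequality on the cube, due to Blei [13]; see also [14].

*Proof of Lemma 4.* Let $\deg f\le m$ and $\|f\|\le1$.

(i) The sum $\sum_{Q\in\mathcal G}\hat f(Q)$ is the coefficient of $yz^d$ in $f(y\mathbb 1_U+z\mathbb 1_V)$. This bivariate polynomial has degree at most $m$ and is bounded by one on $[-1,1]^2$. Its coefficients are therefore bounded by $C$.

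(ii) This is a Littlewood-type mixed-norm estimate. By Cauchy–Schwarz, Parseval's identity, (P3) and (P2),
$$\sum_{Q\in\mathcal G}|\hat f(Q)|\le\sum_{i\in V}\sqrt D\,\big(\mathbb E(\partial_if)^2\big)^{1/2}\le e^m\sqrt D\ \mathbb E\sum_i|\partial_if|\le2m^2e^m\sqrt D.$$

(iii) Let $a$ be the common item. The degree-$d$ part of $\partial_af$ has coefficients $\hat f(T+a)$, and its norm is at most $C$ by (P1). Apply Hölder's inequality over the $|\mathcal G|$ relevant coefficients, followed by (P4). ∎

*Proof of Theorem 5.* For a weighted $t$-design we have $\mu=\tau$, so the implication in (a) is Lemma 1 of [1]. We prove the other direction and part (b) together.

*Step 1: two items have different schedules.* Put $\xi(Q)=\lambda(Q)-\theta_{|Q|-1}$ for $1\le|Q|\le t$, and $\xi(\emptyset)=0$. Then (1) also holds for $\xi$ when $|Q|\le d$. For $0\le j\le d$ and $a\ne b$, define
$$F_{a,j}=\sum_{|T|=j,\ a\notin T}\xi(T+a)\,x_T,\qquad G_{a,b,j}=\sum_{|T|=j,\ a,b\notin T}\big(\xi(T+a)-\xi(T+b)\big)x_T.$$
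Let $\eta_j=\max_a\|F_{a,j}\|$ and $\zeta_j=\max_{a\ne b}\|G_{a,b,j}\|$.

For $j\ge1$, identity (1) gives $(m-j)G_{a,b,j-1}=\sum_i\partial_iG_{a,b,j}$, since the terms $\xi(T+a+b)$ cancel. Hence $\zeta_{j-1}\le2m^2\zeta_j$ by (P2).

A second use of (1) gives
$$\sum_{b\ne a}G_{a,b,j}=(n-j)F_{a,j}-(m-j)\sum_{|T|=j,\ a\notin T}\xi(T)\,x_T.$$
The last sum vanishes for $j=0$. For $j\ge1$ it equals $\frac1j\sum_{b\ne a}x_bF_{b,j-1}|_{x_a=0}$, whose norm is at most $n\eta_{j-1}$. Since $n-j\ge n/m$, we obtain $\eta_0\le\zeta_0$ and $\eta_j\le m\zeta_j+m^2\eta_{j-1}$. Consequently,
$$\max_{j\le d}\eta_j\le C\zeta_d.\tag{6}$$

If the schedule is not a weighted $t$-design, then $\eta_d>0$, and so $\zeta_d>0$. Under the hypothesis of (b), take the $\{a\}$-hidden family $\mathcal G$ of Proposition 5(b). The polynomial $x_aF_{a,d}$ has coefficient $-\theta_d$ on every member of $\mathcal G$. Thus $\theta_d|\mathcal G|\le L(\mathcal G)\eta_d$, and (6) yields
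$$\zeta_d\ge c\Psi(H).\tag{7}$$

*Step 2: equal weights receive unequal counts.* Choose $a,b$ attaining $\zeta_d$, and set $w_a=w_b=3$. For every other item, set $w_i=2$ if $x_i=1$ and $w_i=1$ if $x_i=-1$. For $T$ avoiding $a$ and $b$,
$$P(T\succ a)=P(T\succ b)=\int_0^\infty3e^{-3z}\prod_{i\in T}(1-e^{-w_iz})\,dz.$$
This is a multilinear function of $(x_i)_{i\in T}$, in which $x_T$ has coefficient
$$\omega_{|T|}=\int_0^\infty3e^{-3z}\Big(\frac{e^{-z}-e^{-2z}}2\Big)^{|T|}dz>0.$$

In the expression for $\mu_a-\mu_b$ given by (2), the terms involving both $a$ and $b$ cancel by symmetry. The difference is therefore a polynomial in $x$ of degree at most $d$, with degree-$d$ part $\kappa_d\omega_dG_{a,b,d}$. By (P1), after interchanging $a$ and $b$ if necessary, some $x$ satisfies
$$\mu_b-\mu_a\ge c\zeta_d.\tag{8}$$

*Step 3: the disadvantaged item becomes the strongest.* Consider an $m$-set containing $a$. Let $Z_{(j)}$ be the $j$-th smallest exponential variable among its other items. The expected score of $a$ in this set is
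$$\beta_m+\sum_{j=1}^{m-1}(\beta_j-\beta_{j+1})\,\mathbb E\big[1-e^{-w_aZ_{(j)}}\big].$$
Its derivative in $w_a$ is positive and continuous in the weights. It therefore lies in $[c,C]$ when all weights lie in $[1,4]$. As $w_a$ increases, the expected scores of the other items do not increase, and their total loss equals the gain of $a$.

Raise $w_a$ to $3+\epsilon$, where $\epsilon=c_2\min\{1,\zeta_d\}$ and $0<c_2\le1$. By (6), $\lambda(a)\le1+C\zeta_d$. Thus $\mu_b-\mu_a$ falls by at most $C\epsilon\lambda(a)\le Cc_2\zeta_d$. For small $c_2$, it remains positive by (8), although now $w_a>w_b$. This completes (a).

Before the increase, $a$ had a largest associated score, by Lemma 1 of [1]. Afterwards it is the unique winner, with $\Delta_1\ge c\epsilon$. By (7), this is at least $c\Psi(H)$. Since $W\to\mu$ in probability as $r\to\infty$ and $\mu_b>\mu_a$, part (b) follows. ∎

## References

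[1] W. Chen, R. Zhou, C. Tian, and C. Shen, "On top-$k$ selection from $m$-wise partial rankings via Borda counting," arXiv:2204.05742, 2022.

[2] N. B. Shah and M. J. Wainwright, "Simple, robust and optimal ranking from pairwise comparisons," *J. Mach. Learn. Res.*, vol. 18, 2018.

[3] D. Halpern, S. Hossain, and J. Tucker-Foltz, "Computing voting rules with elicited incomplete votes," arXiv:2402.11104, 2024.

[4] M. Bentert and P. Skowron, "Comparing election methods where each voter ranks only few candidates," in *Proc. AAAI*, 2020.

[5] A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright, and T. A. Courtade, "Worst-case vs average-case design for estimation from fixed pairwise comparisons," arXiv:1707.06217, 2017.

[6] I. Caragiannis, G. A. Krimpas, and A. A. Voudouris, "Aggregating partial rankings with applications to peer grading in massive online open courses," arXiv:1411.4619, 2014.

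[7] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[8] P. Keevash, "The existence of designs," arXiv:1401.3665, 2014.

[9] S. Glock, D. Kühn, A. Lo, and D. Osthus, "The existence of designs via iterative absorption," arXiv:1611.06827, version of June 2017; expanded version in *Mem. Amer. Math. Soc.*, 2023.

[10] P. Erdős, M. Goldberg, J. Pach, and J. Spencer, "Cutting a graph into two dissimilar halves," *J. Graph Theory*, vol. 12, 1988.

[11] Y. Filmus, H. Hatami, N. Keller, and N. Lifshitz, "On the sum of the $L_1$ influences of bounded functions," *Israel J. Math.*, vol. 214, 2016.

[12] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[13] R. Blei, *Analysis in Integer and Fractional Dimensions*. Cambridge Univ. Press, 2001.

[14] A. Defant, M. Mastyło, and A. Pérez, "On the Fourier spectrum of functions on Boolean cubes," *Math. Ann.*, vol. 374, 2019.
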